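\documentclass[journal, onecolumn, 10pt, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Electricity Pooling Markets with Elastic Demand: Dominance Solvability with $2N-2$ Numbers, and Its Optimality among Regular Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a pooling market with $N\ge4$ strategic producers whose strictly convex costs are private, a publicly known elastic demand, and no transmission constraints. Rasouli and Teneketzis gave a mechanism for this market that uses $2N$ real numbers and is efficient at its non-zero Nash equilibria. It always has a no-trade equilibrium as well, and no process for reaching equilibrium was provided.

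We give a deterministic, continuous mechanism that uses $2N-2$ real numbers, at most two per producer. For every cost profile, exactly one message profile survives iterated deletion of strictly dominated messages. At that profile the dispatch is optimal and every producer is paid the competitive price. The mechanism is budget balanced and, at equilibrium, individually rational. It needs no bound on the costs or their curvature, and every adaptive bidding process converges to its equilibrium.

We also prove that $2N-2$ is the least possible number among regular mechanisms, that is, those which are smooth and nondegenerate at one interior equilibrium with quadratic costs. If only a unique Nash equilibrium with the same outcome is required, the least number in this class is $N+1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Motivation}

In an electricity pool, an Independent System Operator (ISO) turns bids into a dispatch and a list of payments. Producers are few and only they know their costs, so the rules of the pool decide whether the dispatch is efficient.

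Rasouli and Teneketzis \cite{RT1} studied this problem for elastic demand, and in \cite{RT2} for inelastic demand. In the mechanism of \cite{RT1}, every producer announces a quantity and a price. The main theorem of that paper states that the mechanism is individually rational, budget balanced and price efficient, and that its non-zero Nash equilibria (NE) maximize social welfare. Two difficulties remain. The profile in which nobody produces is an NE however large the gains from trade are. Also, a producer who knows only its own cost cannot compute its equilibrium message, and \cite{RT1} leaves open the construction of an iterative process that finds it.

Other rules for such markets have related limitations. The subsidy of Loeb and Magat \cite{LM} pays a firm the surplus it creates, which is efficient but costs consumers more than the competitive price does. Gradstein \cite{Gr} obtains efficiency with quantity messages and balanced transfers when demand is a polynomial of degree at most $N-1$. The auction of Tang and Jain \cite{TJ} has an efficient NE, but may have undesirable ones too.

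A second line of work designs mechanisms that agents can learn to play. Chen \cite{Chen} gave supermodular mechanisms for public goods. For competitive allocations of private goods, the closest results to ours are those of Healy and Mathevet \cite{HM} and of Sinha and Anastasopoulos \cite{SA}. With one good, they make the best reply a contraction using two numbers per agent and $N+1$ numbers per agent, respectively; the latter mechanism also respects a communication graph. Both assume that the second derivatives of the utilities lie in a known interval $(-\eta,-1/\eta)$, and both tune the mechanism to $\eta$. No such interval is available in the model of \cite{RT1}, where marginal costs may be arbitrarily flat or steep. Abreu and Matsushima \cite{AM} obtain dominance solvability very generally, but approximately, with lotteries and finitely many types.

A third line of work counts the real numbers that must be sent. Reichelstein and Reiter \cite{RR} found the minimum for Nash implementation of Walrasian allocations. Jordan \cite{Jo} showed that on a broad class of exchange economies no regular game form implements these allocations in a locally stable way. Healy and Mathevet \cite{HM} showed that one number per agent is not enough for a contractive mechanism.

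This leaves two questions for the pool. Can short messages lead to the competitive outcome by dominance alone, with no restriction on curvature? If so, how short can they be?

\subsection{Contributions of the paper}

We work in the model of \cite{RT1}, with $N\ge4$ producers, and add no assumption on costs or demand for the construction. Our mechanism has the following features. The first three are those of \cite{RT1}.

\textbf{(F1)} It is individually rational at equilibrium.

\textbf{(F2)} It is budget balanced at every message profile.

\textbf{(F3)} It is price efficient: at equilibrium all energy is traded at the competitive price.

\textbf{(F4)} It has exactly one NE, and the dispatch at this NE maximizes social welfare.

\textbf{(F5)} It is dominance solvable: no other profile survives iterated deletion of strictly dominated messages.

The results go beyond the work above in three respects.

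(1) \emph{Solution concept.} Features (F4) and (F5) remove the no-trade equilibrium, along with all inefficient mixed and correlated equilibria. They are obtained with $2N-2$ numbers instead of $2N$. In contrast to \cite{HM,SA}, one mechanism serves all strictly convex costs. Those papers do not assume a known elastic demand, and our construction does use it.

(2) \emph{Reaching the equilibrium.} Every adaptive bidding process converges. If the consumers' marginal utility is Lipschitz, $k$ rounds of alternating best replies leave a welfare loss $O(1/k)$, with a constant that does not depend on the costs. This answers the question of \cite{RT1} for producers who maximize profit in the current round. We make no claim about producers who plan over future rounds.

(3) \emph{Size of the messages.} Among regular mechanisms (Definition \ref{def:regular}), and for demand with continuous negative slope, the least total dimension is exactly $2N-2$ for (F1)--(F5), and exactly $N+1$ for (F1)--(F4). The second count is the analogue for this market of the one in \cite{RR}. To our knowledge the first is new.

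The construction uses several known ideas. Marginal payments follow \cite{LM}, and incentive terms are financed by agents who cannot influence them, in the spirit of \cite{GL}. Firms that sell in overlapping markets are studied in network Cournot competition \cite{BEI}. Reversing one player's order makes a Cournot duopoly supermodular \cite{Vi,MR90}, and partial sums turn substitutes into complements in the theory of multimodular functions \cite{Ha}. The new step is to cut a single pool into a \emph{chain} of duopolies, so that the reversal works for any number of producers.

\subsection{Organization}

Sections \ref{sec:model}--\ref{sec:central} give the model, the objective and the centralized problem. Section \ref{sec:mech} presents the mechanism and its properties, and Section \ref{sec:size} determines the least size of the message space. Section \ref{sec:concl} discusses what remains open. Proofs are in Appendices \ref{app:mech} and \ref{app:size}, and examples are in Appendix \ref{app:ex}.

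\section{The Model}
\label{sec:model}

The market has an ISO, a set $I=\{1,\dots,N\}$ of producers, and an aggregate demand. We assume the following.

(A1) $N\ge4$. Producer $i$ has a publicly known capacity $x_i>0$. We write $X=\sum_i x_i$.

(A2) If producer $i$ generates $e_i\in[0,x_i]$ and receives $t_i$, its profit is $U_i=t_i-C_i(e_i)$. It maximizes expected profit.

(A3) The cost $C_i$ is private. It is continuously differentiable, increasing and strictly convex on $[0,x_i]$, and $C_i(0)=0$.

(A4) Demand is not strategic. It consumes the total output $E=\sum_i e_i$, pays $\sum_i t_i$, and has utility $u(E)-\sum_i t_i$.

(A5) The function $u$ is publicly known and continuous on $[0,\infty)$, with $u(0)=0$. On $(0,\infty)$ its derivative is positive, continuous and strictly decreasing. The limit $u'(0)$ may be infinite.

(A6) There are no transmission constraints.

These are the assumptions of \cite{RT1}, except that second derivatives are not required and continuity at zero is made explicit. We allow $u'(0)=\infty$ because the first example in \cite{RT1} has this property. The ISO knows nothing about the costs beyond (A3).

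\section{Objective and Method of Approach}
\label{sec:obj}

The ISO wants to maximize the social welfare
\begin{equation}
W(e)=u\Big(\sum_{i\in I}e_i\Big)-\sum_{i\in I}C_i(e_i).
\end{equation}
A \emph{mechanism} consists of compact message spaces $\M_i\subset\R^{d_i}$ and continuous functions $e_i:\M\to[0,x_i]$ and $t_i:\M\to\R$, where $\M=\prod_i\M_i$. Its \emph{dimension} is $d=\sum_i d_i$. Each cost profile induces a game with payoffs $U_i(m)=t_i(m)-C_i(e_i(m))$. Unless stated otherwise, NE are in pure strategies.

\begin{definition}
Put $S^0=\M$. Given $S^k=\prod_iS_i^k$, let $S_i^{k+1}$ be the set of $m_i\in\M_i$ for which there is no $m_i'\in\M_i$ with
\[
U_i(m_i',m_{-i})>U_i(m_i,m_{-i})\quad\text{for all }m_{-i}\in S^k_{-i}.
\]
The game is \emph{dominance solvable} if $\bigcap_kS^k$ is a single profile.
\end{definition}

By induction, the sets $S^k$ are decreasing and compact and contain every NE. A best reply to any belief on $S_{-i}^k$ lies in $S_i^{k+1}$.

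Our method is to make the game supermodular and to prove that it has at most one NE. We then apply the following result.

\emph{Theorem of Milgrom and Roberts \cite[Theorem 5]{MR90}.} Suppose that each $\M_i$ is a compact sublattice of a Euclidean space, and that each $U_i$ is continuous, is supermodular in $m_i$, and has increasing differences in $(m_i,m_{-i})$. Then $\bigcap_kS^k$ has a largest and a smallest element, and both are NE.

\section{The Centralized Problem}
\label{sec:central}

An ISO that knew the costs would maximize $W$ over $\prod_i[0,x_i]$. Since $W$ is continuous and strictly concave, there is a unique solution $e^*$. Put $E^*=\sum_ie_i^*$ and $p^*=u'(E^*)$. The price $p^*$ is finite, because $E^*>0$ when $u'(0)=\infty$. A dispatch $e$ with total $E$ equals $e^*$ if and only if $u'(E)<\infty$ and
\begin{equation}
\label{eq:kkt}
\big(u'(E)-C_i'(e_i)\big)(s-e_i)\le0\qquad\text{for all }i\in I,\ s\in[0,x_i].
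\end{equation}
In particular $e_i^*$ maximizes $p^*s-C_i(s)$ on $[0,x_i]$. The \emph{competitive outcome} is the dispatch $e^*$ together with the payments $p^*e_i^*$.

\section{The Mechanism for Elastic Demand}
\label{sec:mech}

\subsection{Specification of the Mechanism}

The ISO divides demand into $n=N-1$ identical \emph{blocks}. Only producers $j$ and $j+1$ bid in block $j$. Thus producer $i$ bids in the blocks $\B_i=\{i-1,i\}\cap\{1,\dots,n\}$.

\textbf{Message space.} Producer $i$ sends $m_i=(\ell_i,r_i)$, where $\ell_i$ is its offer in block $i-1$ and $r_i$ is its offer in block $i$. The constraints are
\begin{equation}
|\ell_i|\le X,\qquad |r_i|\le X,\qquad 0\le\ell_i+r_i\le x_i,\qquad \ell_1=r_N=0 .
\end{equation}
Producers $1$ and $N$ send one number each, so the dimension is $2N-2$. For $j\in\B_i$, we write $y_{ij}$ for the offer of producer $i$ in block $j$, and $v_{ij}$ for the offer of its partner in that block.

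\textbf{Dispatch.} The output of producer $i$ and the \emph{volume} of block $j$ are
\begin{equation}
e_i=\ell_i+r_i,\qquad z_j=r_j+\ell_{j+1}.
\end{equation}
Every message profile gives a feasible dispatch, and $\sum_jz_j=E$.

\textbf{Payments.} Let $\rho(z)=u'(nz)$ for $z\ge0$. Put $\varepsilon=0$ if $u'(0)<\infty$, and $\varepsilon=1/N$ otherwise. For $y,v\in\R$ define
\begin{align}
P(y,v)&=\rho\big(\max\{y+v,\ \varepsilon|y|,\ \varepsilon|v|\}\big),\\
g(y,v)&=\int_0^y\rho\big(\max\{s+v,\ \varepsilon|s|\}\big)\,ds,\label{eq:g}\\
\phi(y,v)&=g(y,v)-yP(y,v),
\end{align}
with the convention $0\cdot\infty=0$. The price of block $j$ is $p_j=P(r_j,\ell_{j+1})$.

For each producer $i$, fix a reference block $\sigma(i)\notin\B_i$. One exists because $n\ge3$. For $j\in\B_i$ let
\begin{equation}
\label{eq:psi}
\psi_{ij}=\phi(y_{ij},v_{ij})-\phi(z_{\sigma(i)}-v_{ij},\,v_{ij}).
\end{equation}
This quantity depends only on the messages of the at most four producers who bid in blocks $j$ and $\sigma(i)$. If $N\ge5$, fix a producer $f(i,j)$ who is not among them. Producer $i$ receives $t_i=t_{i,1}+t_{i,2}+t_{i,3}$, where
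\begin{equation}
\label{eq:t}
t_{i,1}=\sum_{j\in\B_i}p_jy_{ij},\qquad
t_{i,2}=\sum_{j\in\B_i}\psi_{ij},\qquad
t_{i,3}=-\sum_{(h,j):\,f(h,j)=i}\psi_{hj}.
\end{equation}
If $N=4$ we put $t_{i,3}=0$.

\subsection{Interpretation of the Mechanism}

Blocks are accounting devices. A negative offer means that the producer buys in one block and resells in the next. This lets a cheap producer displace the output of a distant one.

The term $t_{i,1}$ pays for energy at block prices. By itself it would create Cournot duopolies, in which producers withhold output. The first part of $\psi_{ij}$ replaces the Cournot revenue by the area $g$ under the block's demand curve, which removes the reason to withhold. The second part takes back the resulting subsidy. It estimates the subsidy from the volume of the reference block, which producer $i$ cannot affect, and the estimate is exact when the two volumes agree. The term $t_{i,3}$ charges the incentive terms to producers who have no influence on them. The parameter $\varepsilon$ only serves to keep payments finite when $u'(0)=\infty$.

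The chain is what makes the game dominance solvable. Suppose that producer $i-1$ offers more in block $i-1$. Then producer $i$ wants to offer less there. This lowers its marginal cost, so it wants to offer more in block $i$. Hence the variables $-\ell_i$ and $r_i$ all move in the same direction, whatever the curvature of the costs.

\subsection{Properties of the Mechanism}

Throughout this subsection the cost profile is arbitrary, subject to (A3). Define $m^*\in\M$ by
\begin{equation}
\label{eq:mstar}
\ell_i^*=\frac{i-1}{n}E^*-\sum_{h<i}e_h^*,\qquad
r_i^*=\sum_{h\le i}e_h^*-\frac{i-1}{n}E^*.
\end{equation}
This is the only profile whose dispatch is $e^*$ and whose volumes are all equal.

\begin{lemma}
\label{lem:super}
The payments are continuous, and there are functions $w_i$ such that
\begin{equation}
\label{eq:payoff}
U_i(m)=\sum_{j\in\B_i}g(y_{ij},v_{ij})-C_i(\ell_i+r_i)+w_i(m_{-i}).
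\end{equation}
In the coordinates $(-\ell_i,r_i)$, the game satisfies the hypotheses of the theorem of Milgrom and Roberts.
\end{lemma}

\begin{lemma}
\label{lem:unique}
Every NE equals $m^*$.
\end{lemma}

\begin{theorem}[Dominance solvability]
\label{thm:main}
The game is dominance solvable, and the surviving profile is $m^*$. It is the unique pure, mixed and correlated equilibrium, and its dispatch is $e^*$.
\end{theorem}

In particular, no trade is an equilibrium only when no trade is optimal.

\begin{theorem}[Price efficiency and individual rationality]
\label{thm:price}
At $m^*$ every block has price $p^*$, and $t_i=p^*e_i^*$ for all $i$. The price $p^*$ is the marginal cost of every producer with $0<e_i^*<x_i$. All producers and the demand have nonnegative utility.
\end{theorem}

\begin{theorem}[Budget balance]
\label{thm:budget}
At every profile, demand pays what the producers receive. If $N\ge5$, then at every profile $\sum_i(t_{i,2}+t_{i,3})=0$, so that demand pays exactly the energy bill $\sum_jp_jz_j$. If also $u'(0)<\infty$, this bill is at most $u(E)$.
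\end{theorem}

The first sentence is budget balance in the sense of \cite{RT1}, and it holds by (A4). The second says that consumers never finance the incentive terms, even away from equilibrium.

We turn to repeated bidding, following \cite{MR90,MR91}. Call a sequence $m(1),m(2),\dots$ \emph{adaptive} if two conditions hold for each $i$. First, $m_i(\tau)$ maximizes expected profit against some belief $\mu_{i,\tau}$ on $\M_{-i}$, up to an error that tends to zero. Second, for every $T$, the probability that $\mu_{i,\tau}$ gives to profiles composed of messages sent at time $T$ or later tends to one. Simultaneous best replies, best replies in turn, best replies with bounded delays, and fictitious play are all adaptive. By \eqref{eq:payoff}, a producer can compute its best reply from its own cost and its partners' offers.

\begin{theorem}[Convergence]
\label{thm:learn}
(i) Every adaptive sequence converges to $m^*$.

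(ii) Suppose that $u'$ is Lipschitz with constant $\Lambda$. Start from any profile, and let the odd and the even producers play best replies in alternate rounds. After $k\ge2$ rounds the dispatch $e(k)$ satisfies
\[
W(e^*)-W(e(k))\le\frac{8(N-1)^2\Lambda X^2}{k}.
\]
\end{theorem}

\section{The Size of the Message Space}
\label{sec:size}

In this section we add the assumption that $u''$ exists and is continuous and negative on $(0,\infty)$.

Counting dimensions requires some regularity, since one real number can encode several. We require it at a single equilibrium. Take $q$ with $0<q_i<x_i$, put $p=u'(\sum_iq_i)$, and take $\kappa$ with $0<\kappa_i<p/x_i$. The \emph{test profile} $(q,\kappa)$ is given by
\begin{equation}
\label{eq:test}
C_i(s)=(p-\kappa_iq_i)s+\tfrac12\kappa_is^2 .
\end{equation}
It satisfies (A3), and by \eqref{eq:kkt} its optimal dispatch is $q$. We write $\nabla_i$ for the gradient with respect to $m_i$.

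\begin{definition}
\label{def:regular}
A mechanism is \emph{regular} if some test profile has an NE $m^0$ in the interior of $\M$ with the following properties. Near $m^0$, each $e_i$ is twice continuously differentiable, and each $\nabla_it_i$ exists and is continuously differentiable. At $m^0$, the Jacobian of $(\nabla_1U_1,\dots,\nabla_NU_N)$ and its $N$ diagonal blocks are nonsingular.
\end{definition}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Consider a regular mechanism of dimension $d$. Suppose that at every test profile it has a unique NE, and that the dispatch at this NE is optimal.

(i) If the game is dominance solvable at every test profile, then $d\ge2N-2$.

(ii) If at each of these equilibria all profits are nonnegative and $\sum_it_i=p^*E^*$, then $d\ge N+1$.
\end{theorem}

Part (i) uses neither price efficiency nor individual rationality. Its proof compares two facts about the derivative of the best-reply map. When marginal costs become flat, output can be moved among producers in $N-1$ directions without disturbing equilibrium, which gives $N-1$ eigenvalues equal to $1$. Yet the trace is zero, because a producer's best reply does not depend on its own message. Stability keeps all eigenvalues in the unit disc, so at least $N-1$ more are needed to cancel the first $N-1$.

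\begin{theorem}[Exact dimensions]
\label{thm:exact}
Among regular mechanisms, the least dimension for which (F1)--(F5) hold at every cost profile is $2N-2$. The least dimension for which (F1)--(F4) hold at every cost profile is $N+1$.
\end{theorem}

\section{Conclusion and Reflections}
\label{sec:concl}

In a pool with known elastic demand and at least four producers, the competitive outcome can be reached by strict dominance alone, using fewer numbers than the mechanism of \cite{RT1}. Among regular mechanisms, asking for dominance solvability instead of a unique NE costs exactly $N-3$ additional numbers.

Several questions remain. The deletion argument, read as introspection, presumes that producers know the game. With private costs it is Theorem \ref{thm:learn} that applies, and that theorem does not cover a producer who gives up current profit to influence later bids. Individual rationality for producers is proved only at equilibrium. We do not know whether a mechanism that is not regular can use fewer than $2N-2$ numbers. Finally, the order structure of the chain relies on a single commodity, so transmission constraints and costs that couple several periods need further ideas.

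\appendices

\section{Proofs for Section \ref{sec:mech}}
\label{app:mech}

When $\varepsilon=0$ we use the function $V(z)=u(nz)/n$ for $z\ge0$, extended by $V(z)=u'(0)z$ for $z<0$. It is concave and continuously differentiable, with $V'(z)=\rho(\max\{z,0\})$. In this case
\begin{equation}
\label{eq:V}
g(y,v)=V(y+v)-V(v),\qquad p_j=V'(z_j),\qquad \sum_jV(z_j)\le nV(E/n)=u(E).
\end{equation}

\textbf{Proof of Lemma \ref{lem:super}.}
For $\varepsilon=0$, continuity of $g$ and $P$ is immediate. Let $\varepsilon>0$. The integrand in \eqref{eq:g} is continuous in $v$ for $s\ne0$, and it is bounded by $\rho(\varepsilon|s|)$. This bound is locally integrable because $u$ is finite and continuous at $0$. So $g$ is continuous by dominated convergence. The product $yP(y,v)$ is continuous where $y\neq0$. It is also continuous where $y=0$, since concavity of $u$ gives
\[
|y|P(y,v)\le|y|\,u'(n\varepsilon|y|)\le\frac{u(n\varepsilon|y|)}{n\varepsilon}.
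\]
Hence $\phi$ and all payments are continuous.

Since $P$ is symmetric, $p_jy_{ij}+\phi(y_{ij},v_{ij})=g(y_{ij},v_{ij})$. The other terms of $t_i$ are $-\phi(z_{\sigma(i)}-v_{ij},v_{ij})$ and $t_{i,3}$. They do not depend on $m_i$, by the choice of $\sigma$ and $f$. This proves \eqref{eq:payoff}.

Put $(a_i,b_i)=(-\ell_i,r_i)$. Then $\M_i$ is the intersection of a box with the strip $0\le b_i-a_i\le x_i$, and, apart from $w_i$,
\[
U_i=g(-a_i,b_{i-1})+g(b_i,-a_{i+1})-C_i(b_i-a_i).
\]
The first term is absent for $i=1$ and the second for $i=N$. Take two points of $\M_i$. The values of $b_i-a_i$ at their meet and join lie between the values at the two points, and have the same sum. So $\M_i$ is a compact sublattice and, by convexity, $-C_i(b_i-a_i)$ is supermodular. Each of the other two terms involves only one coordinate of $m_i$. Thus $U_i$ is supermodular in $m_i$.

The integrand in \eqref{eq:g} is nonincreasing in $v$, so $g$ has decreasing differences. Therefore $g(-a_i,b_{i-1})$ has increasing differences in $(a_i,b_{i-1})$, and $g(b_i,-a_{i+1})$ has increasing differences in $(b_i,a_{i+1})$. It follows that $U_i$ has increasing differences in $(m_i,m_{-i})$. \hfill$\square$

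\medskip
\textbf{Proof of Lemma \ref{lem:unique}.}
Let $m$ be an NE, and let $A$ be the largest absolute value of an offer in $m$. We use the identity
\begin{equation}
\label{eq:tele}
\sum_{j=j_1}^{j_2}z_j=\sum_{i=j_1}^{j_2+1}e_i-\ell_{j_1}-r_{j_2+1},\qquad 1\le j_1\le j_2\le n .
\end{equation}

\underline{\textit{Case 1:}} $A=0$. Producer $i$ may offer $s\in(0,x_i]$ in one of its blocks. This changes its profit by $u(ns)/n-C_i(s)$, which must be nonpositive. Dividing by $s$ and letting $s\to0$ gives $u'(0)\le C_i'(0)$ for all $i$. By \eqref{eq:kkt}, $e^*=0$, and so $m^*=0=m$.

\underline{\textit{Case 2:}} $A>0$. Let $\bar z=\max_jz_j$. We proceed in three steps.

\emph{Step 1: $\bar z>\varepsilon A$.} Since $\ell_i+r_i\ge0$ for every $i$, some offer equals $+A$. If $r_i=A$, then $\sum_{j\ge i}z_j=A+\sum_{h>i}e_h\ge A$. If $\ell_i=A$, then $\sum_{j<i}z_j=A+\sum_{h<i}e_h\ge A$. Each sum has at most $n$ terms, so $\bar z\ge A/n>\varepsilon A$. In particular $\bar z>0$.

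\emph{Step 2: all volumes are equal.} Let $j_1,\dots,j_2$ be a maximal run of consecutive blocks with volume $\bar z$. Suppose that $j_2<n$, and put $i=j_2+1$. Producer $i$ bids in two blocks, and by Step 1,
\[
\max\{z_{i-1},\varepsilon|\ell_i|\}=\bar z>\max\{z_i,\varepsilon|r_i|\}.
\]
Choose $c$ strictly between the two sides. Consider the deviation to $(\ell_i-\delta,r_i+\delta)$, which leaves the cost unchanged. For small $\delta>0$, \eqref{eq:g} shows that it loses less than $\delta\rho(c)$ in block $i-1$ and gains more than $\delta\rho(c)$ in block $i$. It must therefore be infeasible, so $r_i=X$ or $\ell_i=-X$. The second alternative implies the first, because $\ell_i+r_i\ge0$. Thus $r_{j_2+1}=X$ if $j_2<n$, while $r_{j_2+1}=0$ if $j_2=n$.

By the symmetric argument, $\ell_{j_1}=X$ if $j_1>1$, while $\ell_{j_1}=0$ if $j_1=1$. If the run omits a block, the right side of \eqref{eq:tele} is at most $X-X=0$. The left side is positive, a contradiction. Hence $z_j=E/n>\varepsilon A$ for all $j$.

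\emph{Step 3: the dispatch is optimal.} By \eqref{eq:tele}, $m$ is given by the formulas \eqref{eq:mstar} with $e$ in place of $e^*$. For $1<i<N$ these formulas give
\begin{equation}
\label{eq:interior}
|\ell_i|,\ |r_i|\le\frac{n-1}{n}E<X .
\end{equation}
For $i\in\{1,N\}$, the only effective constraint is $0\le e_i\le x_i$. So each producer can make any small change of output within $[0,x_i]$ by changing one offer. Since $E/n>\varepsilon A$, the derivative of its payment with respect to that offer is $\rho(E/n)=u'(E)$. The first-order conditions of the producers are thus \eqref{eq:kkt}. Hence $e=e^*$ and $m=m^*$. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{thm:main}.}
By Lemma \ref{lem:super}, the set $\bigcap_kS^k$ has a largest and a smallest element, and both are NE. By Lemma \ref{lem:unique}, both equal $m^*$. So $m^*$ is an NE and $\bigcap_kS^k=\{m^*\}$.

Suppose that a correlated equilibrium is supported on $S^k$. The set $\M_i\setminus S_i^{k+1}$ is a countable union of relatively open sets, each of which is strictly dominated on $S_{-i}^k$ by one fixed message. Each of these sets has probability zero, since otherwise switching to that message would be profitable. So the equilibrium is supported on $S^{k+1}$. By induction it is the point mass at $m^*$. Mixed NE are a special case. \hfill$\square$

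\medskip
\textbf{Proof of Theorem \ref{thm:price}.}
At $m^*$ all volumes equal $E^*/n$, and all offers are at most $E^*$ in absolute value. Since $\varepsilon<1/n$, we get $p_j=\rho(E^*/n)=p^*$. Also $z_{\sigma(i)}-v_{ij}=y_{ij}$, so every $\psi_{ij}$ vanishes and $t_i=p^*e_i^*$. The statement on marginal costs follows from \eqref{eq:kkt}. Profits are nonnegative because $e_i^*$ maximizes $p^*s-C_i(s)$, which is zero at $s=0$. Concavity gives $u(E^*)-p^*E^*\ge0$. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{thm:budget}.}
For $N\ge5$, each $\psi_{ij}$ is credited to producer $i$ and debited to producer $f(i,j)$. Therefore $\sum_it_i=\sum_it_{i,1}=\sum_jp_jz_j$. If $\varepsilon=0$, concavity and $V(0)=0$ give $zV'(z)\le V(z)$ for all real $z$. The last claim then follows from \eqref{eq:V}. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{thm:learn}.}
(i) The argument is that of \cite{MR90,MR91}. We show by induction on $k$ that all limit points of the sequence lie in $S^k$. This is trivial for $k=0$. Assume it for $k$, so that the distance from $m(\tau)$ to $S^k$ tends to zero. Let $m_i(\tau)\to\bar m_i$ along a subsequence. By compactness we may assume that $\mu_{i,\tau}$ converges weakly to some $\mu$ along it. Every closed neighborhood of $S_{-i}^k$ has $\mu_{i,\tau}$-probability tending to one, so $\mu$ is supported on $S_{-i}^k$. By continuity of $U_i$, the message $\bar m_i$ is a best reply to $\mu$. Hence $\bar m_i\in S_i^{k+1}$. Theorem \ref{thm:main} now shows that $m^*$ is the only limit point.

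(ii) This is a standard estimate for alternating maximization; compare \cite{Beck}. Here $u'(0)<\infty$, so $\varepsilon=0$, and $V'$ is $n\Lambda$-Lipschitz. Define
\begin{equation}
\label{eq:Phi}
\Phi(m)=\sum_jV(z_j)-\sum_iC_i(e_i).
\end{equation}
By \eqref{eq:payoff} and \eqref{eq:V}, $U_i-\Phi$ does not depend on $m_i$. Moreover $\Phi(m)\le W(e(m))$ and $\Phi(m^*)=W(e^*)$. Producers of the same parity share no block, so each round maximizes $\Phi$ over the messages of one parity class.

Let $\Delta_k=\Phi(m^*)-\Phi(m(k))$ with $k\ge1$. Let $v\in\R^n$ list, block by block, the offers of the class that has just moved. Let $y\in\R^n$ list those of the other class, so that $z=y+v$. Write $G(y)$ and $\tilde G(v)$ for the total costs of the two classes, which are convex functions, and put $\pi_j=V'(z_j)$. Optimality of $v$ gives
\[
\pi\cdot(v^*-v)-\tilde G(v^*)+\tilde G(v)\le0 .
\]
Together with concavity of $V$, this yields
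\[
\Delta_k\le\pi\cdot(y^*-y)-G(y^*)+G(y).
\]
In the next round the profile $y+\lambda(y^*-y)$ is available for every $\lambda\in[0,1]$. Since $\|y^*-y\|^2\le4nX^2$, the Lipschitz bound on $V'$ and convexity of $G$ give
\[
\Delta_{k+1}\le(1-\lambda)\Delta_k+L\lambda^2,\qquad L=2n^2\Lambda X^2 .
\]
Taking $\lambda=1$ gives $\Delta_2\le L$. If $\Delta_k\le4L/k$, then taking $\lambda=2/(k+1)$ gives
\[
\Delta_{k+1}\le\frac{4L}{k+1}\Big(\frac{k-1}{k}+\frac1{k+1}\Big)\le\frac{4L}{k+1}.
\]
Finally, $W(e^*)-W(e(k))\le\Delta_k$. \hfill$\square$

\section{Proofs for Section \ref{sec:size}}
\label{app:size}

\textbf{Proof of Theorem \ref{thm:lower}.}
Let $(q,\kappa^0)$ and $m^0$ be the test profile and the NE of Definition \ref{def:regular}. Put $\beta=-u''(\sum_iq_i)>0$. Let $D$ be the $N\times d$ Jacobian of the dispatch at $m^0$, and let $\gamma_i=\nabla_ie_i(m^0)$. Let $\Gamma$ be the $d\times N$ matrix whose $i$th column has $\gamma_i$ in the rows of producer $i$ and zeros elsewhere. For $\kappa\in\R^N$, put $K=\operatorname{diag}(\kappa)$ and $R(\kappa)=K+\beta\one\one^{\top}$, and write $K^0=\operatorname{diag}(\kappa^0)$.

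With the costs \eqref{eq:test},
\[
\nabla_iU_i=\nabla_it_i-\big(p+\kappa_i(e_i-q_i)\big)\nabla_ie_i .
\]
Since $e(m^0)=q$, the Jacobian of $(\nabla_iU_i)_{i\in I}$ at $m^0$ is
\begin{equation}
\label{eq:J}
J(\kappa)=J(\kappa^0)+\Gamma(K^0-K)D .
\end{equation}
Its $i$th diagonal block is $-H_i(\kappa_i)$, where $H_i(\kappa_i)=H_i(0)+\kappa_i\gamma_i\gamma_i^{\top}$ is symmetric. We use these formulas also when some $\kappa_i$ are zero.

\emph{Step 1: flattening the costs does not move the equilibrium.} Let $0<\kappa_i\le\kappa_i^0$ for all $i$. The NE at $(q,\kappa)$ has dispatch $q$. Passing from $\kappa$ to $\kappa^0$ adds $\frac12(\kappa_i^0-\kappa_i)[(s-q_i)^2-q_i^2]$ to $C_i(s)$, and this function is minimized at $s=q_i$. So that NE is also an NE at $(q,\kappa^0)$, and by uniqueness it equals $m^0$. This is the monotonicity argument of Maskin \cite{Ma}.

The second-order conditions show that $H_i(\kappa_i)$ is positive semidefinite for $0<\kappa_i\le\kappa_i^0$, and hence also for $\kappa_i=0$. For $\kappa_i>0$ its kernel is therefore $\ker H_i(0)\cap\gamma_i^\perp$, which does not depend on $\kappa_i$. By regularity this kernel is trivial. Thus $H_i(\kappa_i)$ is positive definite for all $\kappa_i>0$.

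\emph{Step 2: consequences of optimal dispatch.} Add $\eta_is$ to the cost $C_i(s)$ of the profile $(q,\kappa^0)$. For small $\eta\in\R^N$ the optimal dispatch stays interior, and the new costs form a test profile. Let $m(\eta)$ be its NE. By compactness, continuity and uniqueness, $m(\eta)\to m^0$ as $\eta\to0$. So $m(\eta)$ solves the first-order conditions. By the implicit function theorem it is continuously differentiable, with derivative $J(\kappa^0)^{-1}\Gamma$ at $\eta=0$. Its dispatch satisfies
\[
u'(E)=p+\kappa_i^0(e_i-q_i)+\eta_i\qquad\text{for all }i .
\]
Differentiating at $\eta=0$ gives
\begin{equation}
\label{eq:sens}
DJ(\kappa^0)^{-1}\Gamma=-R(\kappa^0)^{-1}.
\end{equation}
Put $Y=-J(\kappa^0)^{-1}\Gamma R(\kappa^0)$. By \eqref{eq:J} and \eqref{eq:sens},
\begin{equation}
\label{eq:Y}
DY=\Id,\qquad J(\kappa)Y=-\Gamma R(\kappa).
\end{equation}
Thus $Y$ is injective, and $J(0)Y\xi=0$ whenever $\one^{\top}\xi=0$. Consequently
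\begin{equation}
\label{eq:ker}
\dim\ker J(0)\ge N-1 .
\end{equation}
Sylvester's determinant identity, with \eqref{eq:J} and \eqref{eq:sens}, also gives
\begin{equation}
\label{eq:det}
\det J(\kappa)=\det J(\kappa^0)\,\det\big(\Id-(K^0-K)R(\kappa^0)^{-1}\big)
=\det J(\kappa^0)\,\frac{\det R(\kappa)}{\det R(\kappa^0)} .
\end{equation}

\emph{Step 3: dominance solvability implies stability.} Assume the hypothesis of (i), and fix $\kappa$ as in Step 1. Every best reply to $m_{-i}^0$ survives all rounds of deletion, so $m_i^0$ is the only one. By compactness, best replies to nearby profiles are close to $m_i^0$, and so they satisfy the first-order conditions. Since $H_i(\kappa_i)$ is nonsingular, the simultaneous best-reply map is single-valued and continuously differentiable on a neighborhood of $m^0$. With $H(\kappa)=\operatorname{diag}(H_i(\kappa_i))$, its derivative at $m^0$ is
\[
Q(\kappa)=\Id+H(\kappa)^{-1}J(\kappa).
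\]
The diagonal blocks of $Q(\kappa)$ are zero.

Let $O$ be any smaller open neighborhood of $m^0$. The compact sets $S^k$ decrease to $\{m^0\}$, so $S^k\subset O$ for some $k$. By continuity, an orbit of the best-reply map that starts close enough to $m^0$ stays in $O$ for $k$ steps. From then on it lies in $S^k$, because best replies to profiles in $S^h$ lie in $S^{h+1}$. Thus $m^0$ is Lyapunov stable. A fixed point of a continuously differentiable map is unstable if the derivative there has an eigenvalue of modulus greater than one. Hence all eigenvalues of $Q(\kappa)$ lie in the closed unit disc.

\emph{Step 4: proof of (i).} By Step 3, $|\det(Q(\kappa)-\Id)|\le2^d$, that is,
\[
|\det J(\kappa)|\le2^d\prod_h\det H_h(\kappa_h).
\]
Fix $i$, keep $\kappa_h=\kappa_h^0$ for $h\ne i$, and let $\kappa_i\to0$. The limit of $R(\kappa)$ is positive definite, since $\sum_{h\ne i}\kappa_h^0\xi_h^2+\beta(\one^{\top}\xi)^2$ vanishes only at $\xi=0$. By \eqref{eq:det}, the left side has a positive limit. So $H_i(0)$ is nonsingular. This holds for every $i$.

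We may therefore let all of $\kappa$ tend to zero. The limit $Q(0)=\Id+H(0)^{-1}J(0)$ has trace zero, and its eigenvalues lie in the closed unit disc. By \eqref{eq:ker}, at least $N-1$ of them equal $1$. The others have real part at least $-1$. Hence
\[
0=\operatorname{tr}Q(0)\ge(N-1)-\big(d-(N-1)\big),
\]
which is $d\ge2N-2$.

\emph{Step 5: proof of (ii).} We first show that payments are competitive, by an argument in the spirit of Hurwicz \cite{Hu}. The reasoning of Step 1 applies to any test profile, and shows that its NE does not move as $\kappa\to0$. In this limit the cost of $e_i^*$ tends to $p^*e_i^*$. Nonnegativity of profits then gives $t_i\ge p^*e_i^*$. Since $\sum_it_i=p^*E^*$, equality holds for all $i$.

By \eqref{eq:Y}, $d\ge N$. Suppose that $d=N$. Then $J(\kappa^0)^{-1}\Gamma$ is invertible by \eqref{eq:sens}, so the equilibria $m(\eta)$ fill a neighborhood of $m^0$. On this neighborhood $t_i=u'(E)e_i$. Differentiating at $m^0$ gives $\nabla_it_i=p\gamma_i-\beta q_i\nabla_iE$. The first-order condition of producer $i$ is $\nabla_it_i=p\gamma_i$. So $\nabla_iE=0$ for all $i$, that is, $\one^{\top}D=0$. This contradicts $DY=\Id$. \hfill$\square$

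\medskip
\textbf{Proof of Theorem \ref{thm:exact}.}
The lower bounds follow from Theorem \ref{thm:lower}. It remains to attain them with regular mechanisms.

\emph{Dimension $2N-2$.} The mechanism of Section \ref{sec:mech} has (F1)--(F5). Take any test profile. By \eqref{eq:interior} and $0<q_i<x_i$, the profile $m^*$ is interior. Near $m^*$ each volume exceeds $\varepsilon$ times the absolute value of every offer. So $(\nabla_iU_i)_{i\in I}$ is there the gradient of
\[
\frac1n\sum_ju(nz_j)-\sum_iC_i(e_i).
\]
The linear map $m\mapsto(z,e)$ is injective by \eqref{eq:tele}, and $u''<0<C_i''$. Hence this function has a negative definite Hessian. The Hessian and its diagonal blocks are therefore nonsingular, and the mechanism is regular.

\emph{Dimension $N+1$.} Producer $1$ sends $(e_1,\theta_1)\in[0,x_1]\times[0,X]$. Producer $2$ sends $\theta_2\in[0,X]$. Each producer $i\ge3$ sends $e_i\in[0,x_i]$. The output $e_2$ is the point of $[0,x_2]$ nearest to $\theta_2-\sum_{i\ne2}e_i$. Let $T(s,\theta)=s\,u'(\max\{\theta,s/2\})$, with $T(0,\theta)=0$. This function is continuous, as in the proof of Lemma \ref{lem:super}. The payments, all made by the demand, are
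\[
t_1=T(e_1,\theta_2)-(\theta_1-\theta_2)^2,\qquad
t_2=T(e_2,\theta_1)-(\theta_2-E)^2,\qquad
t_i=T(e_i,\theta_1)\quad(i\ge3).
\]
Producers $1$ and $2$ can each obtain any feasible output with a zero penalty. So a profile is an NE if and only if $\theta_1=\theta_2=E$ and, with this $E$ held fixed, each $e_i$ maximizes $T(s,E)-C_i(s)$ on $[0,x_i]$.

If $E>0$, then $T(s,E)=u'(E)s$ near $s=e_i$, and \eqref{eq:kkt} follows. If $E=0$, then $s\,u'(s/2)\le C_i(s)$ for all $s$, so $u'(0)\le C_i'(0)$ and \eqref{eq:kkt} follows again. Conversely, $T(s,E^*)\le p^*s$ with equality at $s=e_i^*$, so $e^*$ does give an NE. The NE is thus unique and its outcome is competitive, which gives (F1)--(F4).

At a test profile this NE is interior, and near it $E=\theta_2$. The components of $(\nabla_iU_i)_{i\in I}$ are
\[
u'(\theta_2)-C_1'(e_1),\qquad -2(\theta_1-\theta_2),\qquad u'(\theta_1)-C_i'(e_i)\quad(i\ge2).
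\]
The diagonal blocks of the Jacobian are $\operatorname{diag}(-\kappa_1,-2)$ and $-\kappa_i$ for $i\ge2$, which are nonsingular. A vector in the kernel of the Jacobian satisfies $d\theta_1=d\theta_2=dE$ and $\kappa_i\,de_i=u''(E)\,dE$ for all $i$. Dividing by $\kappa_i$ and summing gives $dE=0$, so the vector is zero. The mechanism is regular. \hfill$\square$

\section{Examples}
\label{app:ex}

\begin{example}
This example shows an equilibrium with a negative offer. Let $N=4$, $x_i=6$ and $u(E)=12\sqrt E$. Let $C_i(s)=s+s^2/(2q_i)$ with $q=(4,1,3,1)$. Then $e^*=q$, $E^*=9$ and $p^*=2$. There are three blocks, each of volume $3$ at equilibrium. The only profile that survives deletion is
\[
r_1=4,\qquad(\ell_2,r_2)=(-1,2),\qquad(\ell_3,r_3)=(1,2),\qquad\ell_4=1 .
\]
Producer $2$ buys one unit in block $1$ and sells two in block $2$. The payments are $(8,2,6,2)$, the profits are $(2,\frac12,\frac32,\frac12)$, and the consumers keep a surplus of $18$.
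\end{example}

\begin{example}
This example shows why the demand is divided. Consider an interior equilibrium near which $u''=-1$ and $C_i''=\kappa>0$.

Suppose first that all producers bid quantities in one market and are paid their marginal contribution to $u$. Each best reply then has slope $-1/(1+\kappa)$ in every rival's output. The best-reply map has the eigenvalue $-(N-1)/(1+\kappa)$, and it is unstable when $\kappa<N-2$. This is the instability that Theocharis \cite{Th} found in Cournot oligopoly.

In the chain, put $\alpha=n/(n+2\kappa)$. For $1<i<N$, the best reply changes according to
\[
d\ell_i=-\tfrac{1+\alpha}{2}\,dr_{i-1}+\tfrac{1-\alpha}{2}\,d\ell_{i+1},\qquad
dr_i=\tfrac{1-\alpha}{2}\,dr_{i-1}-\tfrac{1+\alpha}{2}\,d\ell_{i+1}.
\]
In each formula the absolute values of the coefficients add up to one, for every $\kappa$. Errors are passed along without being amplified, and the two end producers shrink them by the factor $n/(n+\kappa)$. As $\kappa\to0$, each block contributes the eigenvalues $+1$ and $-1$. This is the case of equality in Step 4 of the proof of Theorem \ref{thm:lower}.
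\end{example}

\end{document}
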